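# A sharp bound on the number of modes of two-component elliptical mixtures with Loewner generators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We call a decreasing density generator $\varphi$ a Loewner generator if $\varphi$ is an operator monotone function of $-\varphi'$. We prove that a mixture of two elliptical densities in $\mathbb R^D$ with possibly different Loewner generators has at most $d+1\le D+1$ modes, where $d$ is the number of distinct relative eigenvalues of the dispersion matrices. The bound is attained for every pair of such generators. The class contains the normal and $t$ generators, the symmetric generalized hyperbolic generators of index $\lambda\le(D+1)/2$ (including the normal inverse Gaussian, hyperbolic and Laplace cases), and the power exponential generators of shape $\beta\le 1/2$. If operator monotonicity is weakened to matrix monotonicity of any fixed order, then suitable generators, depending on $D$, give exponentially many modes.

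*Key words:* finite mixtures, number of modes, elliptical distributions, ridgeline, operator monotone functions, generalized hyperbolic distribution

## 1 Introduction

When a mixture is used for clustering, one would like its components to correspond to the modes of the fitted density. This can fail in both directions. Several components may share a mode, which motivates the merging methods of Hennig (2010), and in dimension $D>1$ two components may create more than two modes. It is therefore useful to know how many modes a given family of components can produce.

Ray and Lindsay (2005) reduced this question, for two normal components, to the study of a curve called the ridgeline. Ray and Ren (2012) then showed that the maximal number of modes is $D+1$. Alexandrovich, Holzmann and Ray (2013) carried the ridgeline over to elliptical components. For two $t$ components they obtained the bound $2d+1$, where $d$ counts the distinct eigenvalues of $\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2}$, and in particular the bound three for proportional dispersion matrices. Došlá (2009) gave bimodality criteria for several univariate families. Later work has concentrated on normal mixtures with many components: see Améndola, Engström and Haase (2020) and Nguyen (2026) for bounds, and Améndola and Rodriguez (2026) and Okuno (2026) for finiteness.

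The two-component bounds of Ray and Ren and of Alexandrovich et al. count zeros of the derivative of the so-called $\Pi$-function. They depend on the fact that normal and $t$ generators lead to a polynomial equation. This is not so for, say, normal inverse Gaussian components, for which we know of no earlier bound.

We replace the algebraic structure by a condition on each generator separately:
$$\varphi=\kappa(-\varphi')\quad\text{with }\kappa\text{ operator monotone}.$$
Any two generators of this kind give at most $d+1$ modes, and any two of them attain this number (Theorem 3.3). Thus the theorem of Ray and Ren holds throughout an infinite-dimensional class, and the two components may come from different families. For $t$ components, $2d+1$ becomes $d+1$ and three becomes two, whatever the degrees of freedom. We also show that matrix monotonicity of a fixed finite order is not enough: it allows exponentially many modes (Theorem 3.4).

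Section 2 introduces the class and describes the level curves of the mixture by complete Bernstein functions. Section 3 contains the two theorems. In Section 4 we verify the condition for standard families and discuss its use and its limits.

## 2 Ridgeline theory for Loewner generators

We first recall some facts from Schilling, Song and Vondraček (2012, Chapters 6, 7 and 12). By Loewner's theorem, a real function on $(0,\infty)$ is operator monotone if and only if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with nonnegative imaginary part on the upper half-plane $\mathbb H$. Its derivative on $(0,\infty)$ is then positive, unless the function is constant. The nonnegative operator monotone functions form the class $\mathcal{CB}$ of *complete Bernstein functions*. They are the functions
$$f(s)=\beta_0+\beta_1s+\int_{(0,\infty)}\frac{s}{s+t}\,\rho(dt),\qquad \beta_0,\beta_1\ge0,\quad \rho\ge0,\quad\int\frac{\rho(dt)}{1+t}<\infty. \tag{1}$$
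The class $\mathcal{CB}$ is a convex cone, closed under composition and finite pointwise limits, and hence under convergent integrals over a parameter. By (1), $f(x+iy)=O(1/y)$ as $y\downarrow0$ for fixed $x$. We shall also use that
$$e\cdot\kappa(f/e)\in\mathcal{CB}\qquad\text{for nonzero } e,f,\kappa\in\mathcal{CB}. \tag{2}$$
Indeed, (1) for $\kappa$ writes this function as $\beta_0e+\beta_1f+\int(1/e+t/f)^{-1}\rho(dt)$.

**Definition 2.1.** *A differentiable function $\varphi:(0,\infty)\to(0,\infty)$ with $\varphi'<0$ and $\varphi(\infty)=0$ is a* Loewner function *if $\varphi=\kappa(-\varphi')$ for an operator monotone function $\kappa$ on $(0,\infty)$. We put $\varphi(0)=\varphi(0+)\in(0,\infty]$. If also $\int_{\mathbb R^D}\varphi(x^Tx)\,dx<\infty$, then $\varphi$ is a* Loewner generator *in dimension $D$.*

Here $\kappa$ is nonconstant, so $-\varphi'=\kappa^{-1}\circ\varphi$ is continuously differentiable and strictly decreasing. It tends to $0$ because $\varphi>0$. Hence $\kappa(0+)=0$ and $\kappa\in\mathcal{CB}$. If $\varphi$ is a Loewner function, then so is
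$$u\mapsto A\varphi(\theta+Bu),\qquad A,B>0,\ \theta\ge0, \tag{3}$$
with $\kappa$ replaced by $A\kappa(\cdot/(AB))$.

Consider the mixture
$$g(x)=\pi k_1\varphi_1(\delta_1(x))+(1-\pi)k_2\varphi_2(\delta_2(x)),\qquad \delta_i(x)=(x-\mu_i)^T\Sigma_i^{-1}(x-\mu_i), \tag{4}$$
where $0<\pi<1$, the $\Sigma_i$ are positive definite, and the $k_i$ are normalizing constants. A *mode* is a local maximizer, strict or not, of the continuous map $g:\mathbb R^D\to(0,\infty]$. We absorb the constants by writing
$$f_1=\pi k_1\varphi_1,\qquad f_2=(1-\pi)k_2\varphi_2,\qquad \psi_i=-f_i'.$$
Any positive combination of the two components is a multiple of such a mixture.

Define
$$d=\dim\operatorname{span}\{(\Sigma_2\Sigma_1^{-1})^j(\mu_2-\mu_1):j\ge0\}. \tag{5}$$
This is at most the number of distinct eigenvalues of $\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2}$. If $d=0$, then $\mu_1=\mu_2$, and $g$ has negative derivative along every ray from this point. In the rest of this section we assume $d\ge1$.

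The ridgeline point $x^*(s)$, $0<s<\infty$, is the minimizer of $\delta_1+s\delta_2$. It extends continuously by $x^*(0)=\mu_1$ and $x^*(\infty)=\mu_2$. The usual ridgeline parameter is $\alpha=s/(1+s)$. Put
$$u(s)=\delta_1(x^*(s)),\qquad v(s)=\delta_2(x^*(s)),\qquad \Phi(s)=u(s)+sv(s),\qquad h(s)=g(x^*(s)).$$
In suitable affine coordinates, $\delta_1=\sum_j x_j^2$ and $\delta_2=\sum_j(x_j-m_j)^2/p_j$ with $p_j>0$. Then $x_j^*(s)=m_js/(s+p_j)$, and $d$ is the number of distinct $p_j$ with $m_j\neq0$. Collecting equal terms and relabelling gives
$$\Phi(s)=\sum_{k=1}^d\frac{M_ks}{s+p_k},\qquad v=\Phi',\qquad u'(s)=-sv'(s)=\sum_{k=1}^d\frac{2M_kp_ks}{(s+p_k)^3}, \tag{6}$$
with $M_k>0$ and distinct $p_k>0$. In particular $x^*$ is injective. Finally, let
$$F(s)=\log\frac{\psi_2(v(s))}{s\,\psi_1(u(s))}.$$

The next lemma is the ridgeline reduction of Ray and Lindsay (2005) and Alexandrovich et al. (2013), in a form that allows cusps and poles at the centres. It needs only that the $f_i$ have negative derivative on $(0,\infty)$.

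**Lemma 2.2.** *a. The critical points of $g$ other than $\mu_1,\mu_2$ are the points $x^*(s)$ with $F(s)=0$. The derivative $h'$ has the sign of $F$.*

*b. Every mode of $g$ is $x^*(s)$ for a local maximizer $s$ of $h$ on $[0,\infty]$. Every local maximizer $s\in(0,\infty)$ of $h$ gives a mode.*

*Proof.* Away from the centres, $\nabla g=-\psi_1(\delta_1)\nabla\delta_1-\psi_2(\delta_2)\nabla\delta_2$. This vanishes at $x$ exactly when $x=x^*(s)$ with $s=\psi_2(\delta_2(x))/\psi_1(\delta_1(x))$. By (6), $h'=-v'\cdot(\psi_2(v)-s\psi_1(u))$ with $v'<0$. This proves a and the first claim of b.

Let $s_0\in(0,\infty)$ be a local maximizer of $h$. For $x$ near $x^*(s_0)$ there is $s$ near $s_0$ with $u(s)=\delta_1(x)$. Since $\delta_1(x)+s\delta_2(x)\ge\Phi(s)$, we get $\delta_2(x)\ge v(s)$. So $g(x)\le h(s)\le h(s_0)$. ∎

Operator monotonicity enters through the following lemma. It is a scalar version of the construction of operator means from generalized Karcher equations, and the iteration in its proof is that of Lim and Pálfia (2012) and Pálfia (2016).

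**Lemma 2.3.** *Let $\kappa_1,\kappa_2$ be operator monotone on $(0,\infty)$ and not both constant, and let $c\in\mathbb R$. Suppose that for each $s>0$ the equation*
$$\kappa_1(1/e)+\kappa_2(s/e)=c \tag{7}$$
*has a solution $e=e(s)>0$. Then the solution is unique, and $e\in\mathcal{CB}$.*

*Proof.* Uniqueness holds because the left side is strictly decreasing in $e$.

Suppose first that $\kappa_1,\kappa_2\in\mathcal{CB}$, so that $c>0$. Put
$$T_s(y)=c^{-1}\big(y\kappa_1(1/y)+y\kappa_2(s/y)\big).$$
By (2), $T_s$ is nondecreasing. Moreover $T_s(y)/y$ is strictly decreasing and equals $1$ at $y=e(s)$. Hence the iterates $e_0=1$, $e_{j+1}(s)=T_s(e_j(s))$ converge monotonically to $e(s)$. Each $e_j$ lies in $\mathcal{CB}$ by (2), and therefore so does $e$.

In general, take $0<\varepsilon<1/e(1)$, so that $\kappa_1(\varepsilon)+\kappa_2(\varepsilon)<c$. The equation $\kappa_1(a+\varepsilon)+\kappa_2(sa+\varepsilon)=c$ has a unique root $a_\varepsilon(s)\in(0,1/e(s))$, and $a_\varepsilon(s)\to1/e(s)$ as $\varepsilon\downarrow0$. The first case applies to the functions $\kappa_i(\cdot+\varepsilon)-\kappa_i(\varepsilon)$ and shows that $1/a_\varepsilon\in\mathcal{CB}$. Now let $\varepsilon\downarrow0$. ∎

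For the rest of this section let $f_1,f_2$ be Loewner functions, with $f_i=\kappa_i(\psi_i)$. Let $U_i$ be a primitive of $-\kappa_i'(a)/a$ on $(0,\infty)$. Differentiating $f_i=\kappa_i(\psi_i)$ gives $(U_i\circ\psi_i)'=1$, so we can choose $U_i$ such that
$$U_i(\psi_i(y))=y,\qquad y>0.$$
The function $U_i$ is analytic with negative derivative, $U_i(0+)=\infty$, and $-\infty\le U_i(\infty)\le0$. It follows that $\psi_i$ and $F$ are real analytic.

Put $c^*=\kappa_1(\infty)+\kappa_2(\infty)\in(0,\infty]$. For $0<c<c^*$, equation (7) is solvable for all $s>0$. Its solution $e_c(s)$ is smooth in $(s,c)$, and $e_c\in\mathcal{CB}$ by Lemma 2.3. Define
$$\Psi_c(s)=U_1(a)+sU_2(sa),\qquad a=1/e_c(s). \tag{8}$$
Geometrically, $\Psi_c$ describes the tangent lines of the level curve $f_1(y_1)+f_2(y_2)=c$, continued beyond the positive quadrant if necessary. Using $U_i'(a)=-\kappa_i'(a)/a$ and the derivatives of the identity $\kappa_1(a)+\kappa_2(sa)=c$, we obtain
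$$\partial_c\Psi_c(s)=-e_c(s),\qquad \partial_s\Psi_c(s)=U_2(sa). \tag{9}$$

**Lemma 2.4.** *a. There is a smooth function $\ell:(0,\infty)\to(0,c^*)$ with $\Phi(s)=\Psi_{\ell(s)}(s)$. Its derivative has the sign of $F$.*

*b. $F$ does not vanish identically.*

*Proof.* a. As $c$ increases from $0$ to $c^*$, the number $a$ in (8) increases from $0$ to $\infty$. So $\Psi_c(s)$ decreases from $\infty$ to $U_1(\infty)+sU_2(\infty)\le0$. Since $\Phi(s)>0$, the function $\ell$ exists, and it is smooth by (9).

Let $a=1/e_{\ell(s)}(s)$. Differentiation gives $\ell'=a\,(U_2(sa)-v)$. Also $u+sv=U_1(a)+sU_2(sa)$. Hence, if $\ell'>0$, then $v<U_2(sa)$ and $u>U_1(a)$. This means $\psi_2(v)>sa>s\psi_1(u)$, so $F>0$. If $\ell'<0$ or $\ell'=0$, all these inequalities are reversed or become equalities.

b. Suppose $F\equiv0$. Then $h$ is a constant $c$, and $e=1/\psi_1(u)$ solves (7). So $e\in\mathcal{CB}$. The function $\chi=\kappa_1(1/e)$ equals $f_1(u)$, and therefore $u'=-e\chi'$. This identity extends to $\mathbb H$, where $\operatorname{Im}\chi\le0$. The Schwarz–Pick lemma gives $|\chi'(s)|\le|\chi(s)|/\operatorname{Im}s$, and $e\chi\in\mathcal{CB}$ by (2). Consequently $u'(-p_1+iy)=O(y^{-2})$ as $y\downarrow0$. But by (6), $u'$ has a triple pole at $-p_1$. ∎

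## 3 Modes of two-component mixtures

By Lemma 2.4, too many modes would force $\ell$ to oscillate too often. We exclude this with a linear functional that annihilates $\Phi$. As in the classical theory of Gaussian quadrature (Karlin and Studden, 1966), it is built from the square of a polynomial. The main point is that its positivity on $\mathcal{CB}$ survives restriction to certain subsets of the nodes.

Let $n=2d+3$ and $0<s_1<\dots<s_n$, and put
$$Q(z)=\prod_{k=1}^d(z+p_k),\qquad \omega(z)=\prod_{j=1}^n(z-s_j),\qquad w_j=-\frac{Q(s_j)^2}{\omega'(s_j)}.$$
Then $(-1)^jw_j>0$. If $Q^2f$ is a polynomial of degree at most $2d+1$, the residues of $Q^2f/\omega$ sum to zero. In particular,
$$\sum_jw_j=\sum_jw_js_j=\sum_jw_j\Phi(s_j)=0. \tag{10}$$
Call $J\subset\{1,\dots,n\}$ *admissible* if, with each odd element, it contains the neighbours of that element in $\{1,\dots,n\}$.

**Lemma 3.1.** *If $J$ is admissible and $e\in\mathcal{CB}$, then $\sum_{j\in J}w_je(s_j)\ge0$.*

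*Proof.* By (1) it suffices to treat $e(z)=z/(z+t)$ with $t>0$, since $1$ and $z$ are limits of positive multiples of such functions. Put $R=-Q^2/\omega$ and $S_k=\sum_{j\le k}w_je(s_j)$, with $S_0=0$. The product $R(z)e(z)$ is $O(|z|^{-3})$ at infinity, so
$$S_n=-\operatorname*{Res}_{z=-t}R(z)e(z)=\frac{t\,Q(-t)^2}{\prod_j(t+s_j)}\ge0. \tag{11}$$

Fix $1\le k\le n-1$. On the annulus $s_k<|z|<s_{k+1}$ we have the Laurent expansion
$$(-1)^kR(z)=Q(z)^2\prod_{j\le k}\frac1{z-s_j}\prod_{j>k}\frac1{s_j-z}=\sum_{l\in\mathbb Z}b_lz^{-l-1}.$$
The sequence $(b_l)$ is a convolution of positive two-term sequences and one-sided geometric sequences, the latter extending in both directions. So all $b_l$ are positive. Convolution preserves log-concavity of nonnegative sequences without internal zeros (Karlin, 1968, Chapter 8), so $b_{l+1}/b_l$ is nonincreasing in $l$. Both $s_k$ and $s_{k+1}$ are poles of $R$. By the ratio test, $b_{l+1}/b_l$ therefore tends to $s_k$ as $l\to\infty$ and to $s_{k+1}$ as $l\to-\infty$. Thus
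$$\tau_k:=b_1/b_0\in[s_k,s_{k+1}],$$
and $\tau_1\le\dots\le\tau_{n-1}$. By continuity we may assume that $t$ is none of the $\tau_k$.

If $t>\tau_k$, integrate $R(z)e(z)$ over a circle about $0$ with radius between $s_k$ and $\min(t,s_{k+1})$. On this circle $e(z)=\sum_{l\ge1}(-1)^{l-1}(z/t)^l$. Hence
$$(-1)^kS_k=\sum_{l\ge1}(-1)^{l-1}b_lt^{-l}\ge0,$$
because the terms $b_lt^{-l}$ decrease.

If $t<\tau_k$, take the radius between $\max(t,s_k)$ and $s_{k+1}$. The circle now encloses $-t$, and on it $e(z)=\sum_{l\ge0}(-t/z)^l$. By (11),
$$(-1)^k(S_k-S_n)=\sum_{l\ge0}(-1)^lb_{-l}t^l\ge0,$$
because the terms $b_{-l}t^l$ decrease.

Put $\sigma_0=0$, $\sigma_n=S_n$, and $\sigma_k=S_n\mathbf 1\{t<\tau_k\}$ for $0<k<n$. This sequence is nondecreasing. We have shown that $S_k\ge\sigma_k$ if $k$ is even or $k=n$, and that $S_i\le\sigma_i$ if $i$ is odd or $i=0$.

Let $\{i+1,\dots,k\}$ be a maximal run of consecutive elements of $J$. By admissibility, $i$ is odd or $0$, and $k$ is even or $n$. The run therefore contributes $S_k-S_i\ge\sigma_k-\sigma_i\ge0$. ∎

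**Proposition 3.2.** *Let $f_1,f_2$ be Loewner functions and $d\ge1$. There are no points $0<t_1<\dots<t_{2d+2}$ with $(-1)^jF(t_j)>0$ for all $j$.*

*Proof.* Suppose such points exist. Put $s_1=t_1$ and $s_n=t_{n-1}$. For $1<j<n$, let $s_j$ minimize $\ell$ on $[t_{j-1},t_j]$ if $j$ is even, and maximize it there if $j$ is odd. By Lemma 2.4a, these extrema are interior and differ from both endpoint values. Hence $s_1<\dots<s_n$, and the values $\ell_j=\ell(s_j)$ satisfy
$$\ell_1>\ell_2<\ell_3>\dots>\ell_{n-1}<\ell_n. \tag{12}$$
Form the weights $w_j$ for these nodes, and fix $c_0\in(\max_j\ell_j,c^*)$.

We claim that
$$\sum_jw_j\Psi_{c_0}(s_j)\ge0. \tag{13}$$
If both $\kappa_i$ are bounded, then both $U_i(\infty)$ are finite, and (9) gives
$$\Psi_{c_0}(s)=U_1(\infty)+sU_2(\infty)+\int_{c_0}^{c^*}e_c(s)\,dc. \tag{14}$$
Then (13) follows from (10) and Lemma 3.1 with $J=\{1,\dots,n\}$.

Otherwise, replace $\kappa_i$ by the bounded complete Bernstein function $\kappa_i^\varepsilon(a)=\kappa_i(a/(1+\varepsilon a))$. Replace $U_i$ by the primitive of $-(\kappa_i^\varepsilon)'(a)/a$ that agrees with $U_i$ at $1$. For small $\varepsilon$, formulas (8), (9) and (14) apply to these functions, so (13) holds for them. As $\varepsilon\downarrow0$ they converge locally uniformly to $\kappa_i$ and $U_i$. The corresponding values in (8) converge as well, which proves (13).

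By (9), $\Phi(s_j)=\Psi_{c_0}(s_j)+\int_{\ell_j}^{c_0}e_c(s_j)\,dc$. With $J(c)=\{j:\ell_j<c\}$, equation (10) becomes
$$0=\sum_jw_j\Psi_{c_0}(s_j)+\int_0^{c_0}\sum_{j\in J(c)}w_je_c(s_j)\,dc.$$
By (12), every $J(c)$ is admissible, so the integrand is nonnegative by Lemma 3.1. For $c$ slightly larger than $\min_j\ell_j$, the set $J(c)$ is nonempty and contains only even indices, so the integrand is positive. This contradicts (13). ∎

**Theorem 3.3.** *Let $\varphi_1,\varphi_2$ be Loewner generators in dimension $D$.*

*1. Every mixture (4) has at most $d+1\le D+1$ modes, with $d$ as in (5). It has at most $2d+1$ critical points other than $\mu_1,\mu_2$.*

*2. If $\Sigma_1$ and $\Sigma_2$ are proportional, or more generally if $\mu_2-\mu_1$ is an eigenvector of $\Sigma_2\Sigma_1^{-1}$, the mixture has at most two modes.*

*3. For every $1\le d\le D$ there are $\pi,\mu_i,\Sigma_i$ such that $\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2}$ has exactly $d$ distinct eigenvalues and the mixture has exactly $d+1$ modes.*

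*Proof.* 1. We may assume $d\ge1$. Replacing $f_2$ by $\exp(\eta)f_2$ replaces $F$ by $F+\eta$. So Proposition 3.2 applies to $F+\eta$ for every real $\eta$. Each of these functions therefore has at most $2d+1$ sign changes: from $2d+3$ points of alternating sign, one could drop the first or the last and obtain the excluded pattern.

The zeros of $F$ are isolated, by analyticity and Lemma 2.4b. Suppose there are $2d+2$ of them. Say that $N_0$ of these are sign changes, $N_+$ are local minima of $F$, and $N_-$ are local maxima. For small $\eta>0$, the function $F-\eta$ has at least $N_0+2N_+$ sign changes, and $F+\eta$ has at least $N_0+2N_-$. One of these numbers is at least $2d+2$, which is impossible. By Lemma 2.2a, this proves the bound on critical points.

It follows that $h$ is piecewise strictly monotone on $[0,\infty]$. Between two successive local maximizers, $h'$ is negative at some point and positive at a later one. So $d+2$ local maximizers would contradict Proposition 3.2. Lemma 2.2b now gives the bound on modes.

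2. Here $d\le1$.

3. We use strongly anisotropic components, in the spirit of the normal examples of Ray and Ren (2012) and Améndola et al. (2020). Call a compact set $C$ a *peak* of a continuous function $G$ if $\max_CG>\sup_{\partial C}G$. A peak contains a local maximizer. We show that for all $k\ge0$ and $\theta\ge0$ there are $0<\lambda_1<\dots<\lambda_k$ such that
$$G(x)=\varphi_1(\theta+|x|^2)+\varphi_2(q(x)),\qquad q(x)=\sum_{j=1}^k\lambda_j(x_j-1)^2,$$
has $k+1$ disjoint peaks in $\mathbb R^k$. For $k=0$, the one-point space $\mathbb R^0$ has empty boundary and is a peak.

For the induction step, take $q$ and peaks $C_1,\dots,C_{k+1}$ for the parameter $\theta+1$. On $\mathbb R^{k+1}$ consider
$$G_\lambda(x,y)=\varphi_1(\theta+|x|^2+y^2)+\varphi_2\big(q(x)+\lambda(y-1)^2\big).$$
Substitute $y=1+z/\sqrt\lambda$. As $\lambda\to\infty$, the first term converges locally uniformly to $\varphi_1(\theta+1+|x|^2)$, while the second equals $\varphi_2(q(x)+z^2)$. Since $\varphi_2$ is strictly decreasing, each $C_i\times[-1,1]$ is a peak of the limit function. For large $\lambda$ this gives $k+1$ disjoint peaks of $G_\lambda$ in the region $y>1/2$.

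On the ball $|x|^2+y^2\le1/4$, the second term is at most $\varphi_2(\lambda/4)$, which tends to $0$. So for large $\lambda$ this ball is a further peak, and the induction is complete.

Now take $k=d$ and $\theta=0$. Add $D-d$ coordinates, each contributing $x_j^2$ to the first quadratic form and $\lambda_1x_j^2$ to the second. The $d+1$ local maximizers persist with these coordinates equal to zero. The result is a multiple of a mixture with $d$ distinct relative eigenvalues, and by part 1 it has no further modes. ∎

A function $\kappa$ is *matrix monotone of order $m$* if $0<A\le B$ implies $\kappa(A)\le\kappa(B)$ for Hermitian $m\times m$ matrices. Operator monotonicity is this property for all $m$. No single $m$ suffices in Theorem 3.3.

**Theorem 3.4.** *For every $m\ge1$ there is $r>1$ with the following property. For all large $D$ there is a mixture (4) in $\mathbb R^D$ with at least $r^D$ modes whose generators are smooth on $(0,\infty)$, have negative derivative, and satisfy $\varphi_i=\kappa_i(-\varphi_i')$ with $\kappa_i$ matrix monotone of order $m$.*

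*Proof.* We make the density almost constant on an arc of the ridgeline, and then perturb one generator.

Let $\varphi(y)=\exp(-\sqrt y)$. This is a Loewner generator in every dimension, by Proposition 4.2 below. Since $-\varphi'$ takes all positive values, the associated functions satisfy $\kappa(\infty)=1$ and $U(\infty)=0$. For $f_1=f_2=\varphi$, formula (14) thus gives $\Psi:=\Psi_1=\int_1^2e_c\,dc\in\mathcal{CB}$. By (8) and (9), with $a=1/e_1(s)$,
$$u_\infty:=\Psi-s\Psi'=U(a),\qquad v_\infty:=\Psi'=U(sa),\qquad \varphi(u_\infty)+\varphi(v_\infty)=1.$$
Both functions are positive. Since $a$ is strictly decreasing in $s$, the function $u_\infty$ is strictly increasing.

The substitution $y=1/(1+t)$ in (1) gives
$$\Psi(s)=\int_{[0,1]}\frac{s}{1+y(s-1)}\,\nu(dy)$$
with a finite positive measure $\nu$. Gaussian quadrature provides a positive measure on $[0,1]$ with at most $D$ atoms and the same moments as $\nu$ up to order $2D-1$. Expanding the integrand as a geometric series shows that this replacement changes $\Psi$ by $O(4^{-D})$ on the disc $|s-1|\le1/2$. Atoms at $0$ or $1$ can be moved into $(0,1)$ within the same error. We obtain
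$$\Phi_D(s)=\sum_{k=1}^D\frac{M_ks}{s+p_k},\qquad M_k\ge0,\quad p_k>0.$$
This is the function (6) for $\delta_1=|x|^2$ and $\delta_2=\sum_k(x_k-\sqrt{M_k})^2/p_k$. By Cauchy's estimate, the corresponding functions $u_D,v_D$ differ from $u_\infty,v_\infty$ by $O(4^{-D})$ on $I=[3/4,5/4]$.

Fix a smooth function $b$ with compact support in $(0,\infty)$ that equals $1$ near $u_\infty(I)$. Choose $r_0>1$ with $r_0^{2m}<3$, and put
$$\varphi_1(y)=\varphi(y)+3^{-D}b(y)\cos(r_0^Dy),\qquad \varphi_2=\varphi.$$
Then $\varphi_1-\varphi\to0$ in $C^{2m}$ as $D\to\infty$. For large $D$, the function $\varphi_1$ is therefore a positive generator with $\varphi_1'<0<\varphi_1''$. Moreover $\kappa_1=\varphi_1\circ(-\varphi_1')^{-1}$ agrees with $\kappa$ outside a fixed compact subset of $(0,\infty)$, and converges to $\kappa$ in $C^{2m-1}$ on that set.

By the Dobsch–Donoghue theorem (Donoghue, 1974), a smooth function $f$ is matrix monotone of order $m$ if and only if
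$$\left(\frac{f^{(i+j-1)}(a)}{(i+j-1)!}\right)_{i,j=1}^m$$
is positive semidefinite for every $a$. For $f=\kappa$, representation (1) gives the entries $(-1)^{i+j}\int t\,(a+t)^{-i-j}\rho(dt)$; here $\beta_1=0$ because $\kappa$ is bounded. The inverse of $\kappa$ is $y/(2\log(1/y))$, so $\kappa$ is not rational and $\rho$ has infinite support. These matrices are thus positive definite. By compactness, $\kappa_1$ is matrix monotone of order $m$ for large $D$.

Finally, on $I$ the function $\varphi_1(\delta_1)+\varphi_2(\delta_2)$ has the ridgeline values
$$h(s)=1+3^{-D}\cos\big(r_0^Du_D(s)\big)+O(4^{-D}).$$
The length of $u_D(I)$ is bounded away from zero. So the cosine passes from one minimum to the next at least a constant times $r_0^D$ times. For large $D$, each such passage contains an interior local maximizer of $h$, and hence a mode by Lemma 2.2b. Any $r\in(1,r_0)$ has the required property. ∎

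## 4 Examples and applications

### Families of Loewner generators

The class is infinite-dimensional. Take any nonzero $\kappa\in\mathcal{CB}$ with $\kappa(0+)=0$ and $\kappa'(0+)<\infty$, and solve $\varphi'=-\kappa^{-1}(\varphi)$ with $0<\varphi(0)<\kappa(\infty)$. The solution is positive and decays exponentially, so it is a Loewner generator in every dimension. When $\varphi$ is given and $\kappa$ is not explicit, the following criterion helps.

**Lemma 4.1.** *Let $\varphi$ be positive and differentiable on $(0,\infty)$, with $\psi=-\varphi'>0$ and $\varphi(\infty)=0$. Let $\gamma>0$ and $\zeta=u^\gamma$. If*
$$A(\zeta)=-\log\big(\zeta\psi(u)\big)\qquad\text{and}\qquad B(\zeta)=\varphi(u)/\psi(u)$$
*are operator monotone functions of $\zeta$, then $\varphi$ is a Loewner function.*

*Proof.* The map $\zeta\mapsto1/\psi=\zeta\exp A(\zeta)$ is an increasing bijection of $(0,\infty)$. Its inverse $Z$ satisfies $-A(Z(s))+\log(s/Z(s))=0$. Lemma 2.3 with $\kappa_1(a)=-A(1/a)$ and $\kappa_2=\log$ shows that $Z\in\mathcal{CB}$. Now $\varphi=\kappa(\psi)$ with $\kappa(a)=a\,(B\circ Z)(1/a)$, and $\kappa\in\mathcal{CB}$ by (2). ∎

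Let $K_\nu$ denote the modified Bessel function of the second kind. Up to a constant, the symmetric generalized hyperbolic generator of index $\lambda$ in dimension $D$ is
$$z^{\lambda-D/2}K_{D/2-\lambda}(z),\qquad z=\sqrt{\xi(\theta+u)},\quad \xi>0,\ \theta\ge0, \tag{15}$$
where $\lambda>0$ if $\theta=0$. The choice $\lambda=-1/2$ gives the normal inverse Gaussian law, and $\lambda=(D+1)/2$ gives the hyperbolic law. For $\theta=0$ one obtains the variance gamma laws, among them the multivariate Laplace law for $\lambda=1$.

**Proposition 4.2.** *The following are Loewner generators in dimension $D$:*

*a. the normal generator, and the generators $(1+u/\theta)^{-b}$ with $\theta>0$ and $b>D/2$, which include all $t$ generators;*

*b. the power exponential generators $\exp(-u^\beta)$ with $0<\beta\le1/2$;*

*c. the generalized hyperbolic generators (15) with $\lambda\le(D+1)/2$.*

*Proof.* a. Here $\kappa(a)=2a$ and $\kappa(a)=(\theta a/b)^{b/(b+1)}$, respectively.

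b. Use Lemma 4.1 with $\gamma=1-\beta$. Then $A(\zeta)=\zeta^{\beta/(1-\beta)}-\log\beta$ and $B(\zeta)=\zeta/\beta$.

c. By (3), it suffices to treat $\varphi(u)=z^{1-\eta}K_{\eta-1}(z)$ with $z=\sqrt u$ and $\eta=D/2-\lambda+1\ge1/2$. Put $L=K_{\eta-1}/K_\eta$ and $\gamma=\min(\eta,1)$. The identities $(z^{\pm\nu}K_\nu)'=-z^{\pm\nu}K_{\nu\mp1}$ give
$$\psi=\tfrac12z^{-\eta}K_\eta(z)=Cz^{-2\eta}\exp\Big(-\int_0^zL(y)\,dy\Big)$$
with a constant $C>0$. Hence
$$B(\zeta)=2zL(z),\qquad A(\zeta)=\Big(\frac\eta\gamma-1\Big)\log\zeta+\frac12\int_0^1B(t^{2\gamma}\zeta)\,\frac{dt}t-\log C.$$
It therefore suffices to show that $B\in\mathcal{CB}$.

For $\eta\ge1$ we have $\zeta=u$. We use the formula of Grosswald (1976) and Ismail (1977), valid for $\eta\ge0$:
$$\frac{K_{\eta-1}(\sqrt u)}{\sqrt u\,K_\eta(\sqrt u)}=\frac2{\pi^2}\int_0^\infty\frac{dt}{t\,(u+t)\big(J_\eta^2(\sqrt t)+Y_\eta^2(\sqrt t)\big)},$$
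where $J_\eta,Y_\eta$ are the Bessel functions of the first and second kind. Multiplying by $2u$ shows that $B$ has the form (1).

For $1/2\le\eta<1$ we have $\zeta=z^{2\eta}$ and $K_{\eta-1}=K_{1-\eta}$. For $\nu>-1/2$ and $|\arg z|<\pi$,
$$K_\nu(z)=\sqrt{\frac\pi{2z}}\,\frac{\exp(-z)}{\Gamma(\nu+1/2)}\int_0^\infty \exp(-t)\,t^{\nu-1/2}\Big(1+\frac t{2z}\Big)^{\nu-1/2}dt$$
(Watson, 1944, §7.3). Let $0<\vartheta=\arg z<\pi/(2\eta)$. Then $\arg(1+t/(2z))\in(-\vartheta,0)$. For $\nu=1-\eta$ the integral is thus nonzero with argument in $[0,(\eta-\frac12)\vartheta]$. For $\nu=\eta$ it is nonzero with argument in $[-(\eta-\frac12)\vartheta,0]$. Hence
$$\vartheta\le\arg\big(zL(z)\big)\le2\eta\vartheta<\pi.$$
So $B$ is holomorphic on $\mathbb C\setminus(-\infty,0]$ and maps $\mathbb H$ into itself. ∎

### Statistical applications

**1. Merging components.** Ridgeline methods such as those of Hennig (2010) compare the heights of the modes and saddle points of a pair of components. For any two families from Proposition 4.2, equal or not, Theorem 3.3 limits this comparison to the two centres and at most $2d+1$ roots of $F$. Once a numerical search has found $d+1$ modes, it has found them all.

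**2. Testing for bimodality.** The likelihood ratio approach of Holzmann and Vollmer (2008) concerns models in which every density is unimodal or bimodal. By Theorem 3.3, two Loewner components with proportional dispersion matrices form such a model in every dimension. No equality of degrees of freedom or other shape parameters is needed.

### Limits of the result

Some standard generators violate the bound. For the power exponential generator with $\beta=2$ and $D=1$, consider
$$G(x)=\exp(-(x-\mu)^4)+\exp(-(x+\mu)^4),\qquad \log2<\mu^4<3/4.$$
Then $G'(0)=0$, $G''(0)<0$ and $G(0)<1<G(\pm\mu)$, so $G$ has at least three modes.

On the other hand, Theorem 3.4 does not say that the Loewner condition is necessary for an individual pair of generators. We do not know whether the bound $d+1$ holds for power exponential generators with $1/2<\beta<1$, or for generalized hyperbolic generators with $\lambda>(D+1)/2$.
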